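# A Short Proof of the Periodic Discord Bound, and Its Limits Under Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yeh et al. search for discords in a multidimensional time series after compressing its dimensions with a count sketch. Their main guarantee concerns data with period $P$ and noise level $\eta$. It says that a length-$m$ subsequence with discord score above $2m\eta$ is detected with probability at least $1-d\,n_{\rm test}2^{-n_{\rm train}/P}$. Their argument bounds the scores of the unsketched data under an independence hypothesis. This note proves that bound, under the same hypothesis, with one use of Markov's inequality, and improves the base of the exponential from $2$ to $2m$. The further claim that the guarantee holds in the sketch is false, even for noise-free data. A corrected guarantee, for a sketch searched at matching phases, follows from the triangle inequality.

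## I. Introduction

A time series discord is a subsequence that lies far from its nearest neighbor [2]. The matrix profile [3] finds discords exactly, but a series with $d$ dimensions requires $d$ matrix profiles. Yeh et al. [1] reduce this number to $k\approx\sqrt d$ by adding the dimensions in $k$ randomly signed groups. Their main theoretical result is a detection guarantee for noisy periodic data [1, Lemma 2].

The idea of the short proof is as follows. A normal subsequence and a training subsequence at the same phase have expected squared distance at most $2m\eta^2$. The squared threshold $4m^2\eta^2$ is $2m$ times larger. Each period of training data therefore fails to supply a match with probability at most $1/(2m)$.

Two statements must be kept apart. The proof in [1] estimates only distances in the *original* series, while Section III-D of [1] asserts detection in the *sketch*. This note proves the first statement at full strength. It does not prove the second, which is false. The contributions are:

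- **A shorter proof** of the bound derived in [1], with fewer assumptions and a smaller failure probability (Theorem 1).
- **A counterexample** in which the sketch erases an arbitrarily large discord with probability at least $1-k/d$, however long the training series is (Theorem 2).
- **A valid guarantee for the sketch** when only subsequences at the same phase are compared (Theorem 3).

## II. Background

### A. Related Work

The closest work is [1]. The periodic model comes from there, as do the product over training periods and the union bound over test subsequences. Its proof also computes a fourth moment, applies Chebyshev's inequality to a squared distance, and tunes an auxiliary confidence parameter. Markov's inequality replaces those three steps. This also closes a gap: the fourth-moment computation factors $E[\Delta(t)^2\Delta(t')^2]$ even when $t=t'$, although a variance bound does not control fourth moments.

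Later work studies multidimensional matrix profiles [6], [7] and hashed representations for anomaly detection [8]. I know of no other proof or correction of the guarantee.

The count sketch is due to Charikar, Chen and Farach-Colton [4]. Splitting a group into one large vector and a small remainder, as in Theorem 3, is the standard heavy-hitter argument; see [5, Appendix C] for a vector version. Cancelling a periodic pattern by comparing equal phases is classical seasonal differencing. The Gaussian averaging step in that proof is a textbook device [10, Chapter 2].

The counterexample is related to the "twin freak" problem, in which a repeated anomaly is hidden by its own copy [9]. Here the sketch imports the copy from another dimension. The appendix of [1] notes the opposite danger, that sketching non-periodic data can create false discords.

### B. Definitions and Notation

The training and test series have $d$ dimensions and lengths $n_{\rm train}$ and $n_{\rm test}$. A *window* is a contiguous subsequence of length $m$. Write $x_i^{(j)}$ and $y_q^{(j)}$ for the test and training windows of dimension $j$ that start at positions $i$ and $q$.

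**Definition 1.** The *score* of $x_i^{(j)}$ is $\min_q\|x_i^{(j)}-y_q^{(j)}\|$. A *discord* is a test window of maximum score.

As in the appendix of [1], the model describes the series after their initial normalization, and $\|\cdot\|$ is the Euclidean norm. The body of [1] also $z$-normalizes each window. The counterexample covers both conventions.

**Definition 2.** The data are *$\eta$-periodic*, for $\eta>0$, if each dimension is a fixed pattern of period $P$ plus noise. Each noise entry has mean zero and variance at most $\eta^2$, and the test noise is independent of the training noise. The one exception is an interval in the test series of one dimension $j^*$, where the entries are arbitrary. Test windows of $j^*$ that meet this interval are *anomalous*, and all other test windows are *normal*. Two windows are *aligned* if they start at the same phase of the period.

**Definition 3.** The data have *$r$ independent matches* if each normal window has $r$ aligned training windows in its dimension whose distances to it are independent.

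Definition 3 is the hypothesis that [1] uses inside its proof, with $r=n_{\rm train}/P$, when it multiplies the failure probabilities of the potential matches. It is restrictive, because the $r$ distances share a test window. Remark 1 gives a version without it.

## III. Algorithm

### A. Sketching

The algorithm of [1] draws hash functions $h:[d]\to[k]$ and $s:[d]\to\{-1,1\}$ independently of the data. For each group $J_g=h^{-1}(g)$, it replaces the series $T^{(j)}$, $j\in J_g$, by
$$R^{(g)}=\sum_{j\in J_g}s(j)\,T^{(j)}.$$
The same functions are used for the training and test data. A sketched test window is called anomalous if one of its summands is anomalous, and normal otherwise.

### B. Detection

The *sketched search* of [1] returns a discord of the $k$-dimensional series $R$. The *aligned search* considered here does the same, but minimizes in Definition 1 only over aligned training windows. It requires knowledge of $P$.

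### C. Analysis of Accuracy of Algorithm

Formal statements and proofs are in the Appendix. None of them uses a lemma of [1].

First, with $r$ independent matches, a window of score above $2m\eta$ outranks every normal window of the original series, except with probability at most
$$d\,n_{\rm test}\,(2m)^{-r}.$$
The bound $d\,n_{\rm test}2^{-r}$ of [1] already holds at the smaller threshold $2\sqrt m\,\eta$.

Second, neither this guarantee nor the assumption-free one of [1], with threshold $md^{1/4}/\sqrt\delta$, holds for the sketched search.

Third, suppose the noise is independent and sub-Gaussian, and each group has at most $m/6$ dimensions. Then the aligned search succeeds at the original threshold $2m\eta$, except with probability at most $(k\,n_{\rm test}+\lceil n_{\rm train}/P\rceil)2^{-m/2}$. Unlike the claim in [1], this bound depends on the group size and decays with $m$ rather than with $n_{\rm train}$.

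## IV. A Synthetic Example

**Dataset.** Fix $m\ge4$, $k<d$, $r\ge1$, and any distribution of $(h,s)$. At most $k$ dimensions can be alone in their groups, so some dimension $j^*$ is alone with probability at most $k/d$. Choose an integer $z\ge m$ and set
$$P=4d(z+3),\qquad a=\sqrt{P/6},$$
$$u=(a,0,0),\qquad v=(a,a,0),\qquad w=(a,0,a).$$

Divide the period into $d$ equal slots, one for each dimension, and give the last slot to $j^*$. Each dimension is zero outside its slot. Its slot contains four triples, each preceded by $z$ zeros:

| Dimension | Triples, in order |
|---|---|
| $j\ne j^*$ | $u,\ -u,\ -w,\ w$ |
| $j^*$ | $u,\ -u,\ -v,\ v$ |

The training series consists of $r$ periods. The test series is one period, with the final $v$ of dimension $j^*$ changed to $w$. In every dimension, each period has sum $0$ and sum of squares $6a^2=P$. Thus all the series are already $z$-normalized.

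**Result.** The shape $w$ is new to dimension $j^*$, but every other dimension contains it with both signs. Once $j^*$ shares a group, the anomaly has an exact match in the training sketch. Theorem 2 gives the details.

## V. Conclusion

The periodic discord bound of [1] follows from a second moment and Markov's inequality. It does not transfer to the sketch, because summing dimensions creates new nearest neighbors. Comparing only aligned windows cancels the patterns of the other dimensions and restores a guarantee.

## Appendix

### a) Analysis of Periodic Data

**Theorem 1.** Suppose the data are $\eta$-periodic with $r$ independent matches, and let $\tau>0$. With probability at least
$$1-d\,n_{\rm test}\left(\frac{2m\eta^2}{\tau^2}\right)^{r},$$
every normal window has score at most $\tau$. On this event, any window of score above $\tau$ is anomalous and outranks every normal window.

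*Proof.* Let $x$ be normal and let $y$ be one of its $r$ matches. Their patterns cancel, so each coordinate of $x-y$ has mean zero and variance at most $2\eta^2$. By Markov's inequality,
$$\Pr[\|x-y\|>\tau]\le\frac{E\|x-y\|^2}{\tau^2}\le\frac{2m\eta^2}{\tau^2}.$$
The score of $x$ exceeds $\tau$ only if all $r$ independent distances do, which has probability at most $(2m\eta^2/\tau^2)^r$. Sum over the at most $d\,n_{\rm test}$ normal windows. ∎

Taking $\tau=2m\eta$ and $r=n_{\rm train}/P$ bounds the failure probability by
$$d\,n_{\rm test}(2m)^{-n_{\rm train}/P}\le d\,n_{\rm test}\,2^{-n_{\rm train}/P},$$
which is the bound of [1, Lemma 2]. This completes the simplified proof. The rest of the Appendix concerns its scope.

**Remark 1.** In place of Definition 3, assume only that each normal window has $r$ mutually independent aligned training windows. Let $\beta$ be the probability that the noise in some normal test window has norm above $m\eta$.

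By Markov's inequality, the noise in a training window has norm above $m\eta$ with probability at most $1/m$. Two aligned windows whose noises both have norm at most $m\eta$ are within distance $2m\eta$. So the failure probability at $\tau=2m\eta$ is at most
$$\beta+d\,n_{\rm test}\,m^{-r}.$$
This again gives the bound of [1] if $m\ge2$ and the test noise entries are at most $\sqrt m\,\eta$ in absolute value. Remark 3 shows that $\beta$ cannot be dropped in general.

### b) Large Discord Scores Can Vanish in the Sketch

**Theorem 2.** In the dataset of Section IV, exactly one test window has a positive score, and that score is $a$. With probability at least $1-k/d$, every sketched test window has score zero. The same holds for the per-window $z$-normalized distance, with $a$ replaced by a score that is bounded away from zero uniformly in $r$. (Constant windows are normalized to zero.)

*Proof.* Only the last two test entries of $j^*$ were changed, so the anomalous windows are
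$$x'=(0,\dots,0,a,0)\qquad\text{and}\qquad x=(0,\dots,0,a,0,a).$$
Every normal window, sketched or not, occurs at the same position in the training data. The window $x'$ occurs in dimension $j^*$ at the triple $u$.

Since $z\ge m$, a window meets at most one triple. A training window of $j^*$ therefore has at most two nonzero entries, and if there are two they are adjacent and equal. In particular, it vanishes at position $m-2$ or at position $m$, so its distance from $x$ is at least $a$. The window $(0,\dots,0,a)$ attains this distance.

Each training window of $j^*$ also has a nonempty level set that is an interval of positions. Since $m\ge4$, neither level set of $x$ is an interval. Normalization preserves level sets, so the $z$-normalized distances from $x$ are positive too. Only finitely many distinct training windows occur as $r$ varies, which makes the lower bound uniform.

With probability at least $1-k/d$, some $j\ne j^*$ shares the group of $j^*$. The slots are disjoint, so the two anomalous windows of the sketch are $s(j^*)x'$ and $s(j^*)x$. The first occurs in the training sketch in the slot of $j^*$. The second occurs in the slot of $j$, which contains both $w$ and $-w$ whatever the value of $s(j)$. Hence every sketched score is zero under either distance. ∎

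The dataset is noise-free, so it is $\eta$-periodic with $r$ independent matches for every $\eta>0$. Choose $\eta$ so that $2m\eta$ is below the discord's score, and let $r\to\infty$. The failure bound $dP\,2^{-r}$ claimed in [1] tends to zero, while the sketch erases the discord with probability at least $1-k/d$.

For the assumption-free claim, take $d=9$, $k=3$ and $\delta=1/2$, and choose $z$ so large that $a>md^{1/4}/\sqrt\delta$. The discord is erased with probability at least $2/3>\delta$. Under per-window normalization that claim is vacuous for $m\ge4$, since no distance exceeds $2\sqrt m\le m$.

**Remark 2.** The failure does not depend on how ties are broken. Take $0<\eta<a/(2m)$, and add independent, uniformly signed noise $\pm\eta$ to the second entry of each training copy of $-v$. The discord still has score $a$, and all other scores are at most $\eta$. When $j^*$ shares its group, both anomalous sketched windows keep their exact matches. The normal sketched window that ends at the second entry of $-v$ now has no exact match, so it strictly outranks them.

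**Remark 3.** Independent noise entries alone do not give the bound of [1], even without sketching. Start from the noise-free dataset and take $0<\eta<a/(2m)$. Let the first test entry of one dimension equal $3a$ or $-3a$ with probability $\eta^2/(18a^2)$ each, and $0$ otherwise. This noise has mean zero and variance $\eta^2$. When it is nonzero, the first window has score at least $2a$ and outranks the anomaly. This happens with probability $\eta^2/(9a^2)$ for every $r$.

### c) Analysis of the Aligned Search

**Theorem 3.** Suppose the data are $\eta$-periodic, all noise entries are independent, and $n_{\rm train}\ge P+m-1$. Fix $h$ and $s$, and let $b$ be the largest group size. Fix an anomalous window $x_{i^*}^{(j^*)}$ and a threshold $\tau>0$. The probability that this window has score above $\tau$ and the aligned search nevertheless returns a normal window is at most $Np$, where
$$N=k\,n_{\rm test}+\lceil n_{\rm train}/P\rceil,\qquad p=\frac{8mb\eta^2}{\tau^2}.$$
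If every noise entry $\xi$ satisfies $Ee^{\lambda\xi}\le e^{\lambda^2\eta^2/2}$ for all real $\lambda$, one may instead take
$$p=2^{m/2}\exp\!\left(-\frac{\tau^2}{32b\eta^2}\right).$$

*Proof.* Consider the vectors
$$D=\sum_{j\in J}s(j)\bigl(x_i^{(j)}-y_q^{(j)}\bigr),\qquad q\text{ aligned with }i,$$
for the following choices, of which there are at most $N$:

1. For each normal sketched window, in group $g$ at position $i$, take $J=J_g$ and one fixed aligned $q$.
2. For $i=i^*$, take $J=J_{h(j^*)}\setminus\{j^*\}$ and every aligned $q$.

Suppose all these vectors have norm at most $\tau/2$. Then every normal sketched window has aligned score at most $\tau/2$. If $x_{i^*}^{(j^*)}$ has score above $\tau$, each aligned distance of its sketched window is
$$\bigl\|s(j^*)\bigl(x_{i^*}^{(j^*)}-y_q^{(j^*)}\bigr)+D\bigr\|>\tau-\tau/2=\tau/2.$$
The search then returns an anomalous window. By a union bound, it remains to show that $\Pr[\|D\|>\tau/2]\le p$.

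The patterns cancel in $D$. Its $m$ coordinates are therefore independent, and each is a signed sum of at most $2b$ independent noise entries. Hence $E\|D\|^2\le2mb\eta^2$, and Markov's inequality gives the first value of $p$.

For the second, put $\sigma^2=2b\eta^2$, so that each coordinate $Z$ of $D$ satisfies $Ee^{\lambda Z}\le e^{\lambda^2\sigma^2/2}$. With $G$ an independent standard Gaussian,
$$Ee^{Z^2/(4\sigma^2)}=Ee^{GZ/(\sqrt2\,\sigma)}\le Ee^{G^2/4}=\sqrt2.$$
Thus $Ee^{\|D\|^2/(4\sigma^2)}\le2^{m/2}$, and Markov's inequality gives
$$\Pr[\|D\|>\tau/2]\le2^{m/2}e^{-\tau^2/(16\sigma^2)}=p.\qquad∎$$

For $\tau=2m\eta$ and $b\le m/6$, the second value of $p$ is at most $2^{m/2}e^{-3m/4}\le2^{-m/2}$, as stated in Section III-C.
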